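# A Randomized O(V^{17/7+ε}) Algorithm for Maximum Weight Matching on Graphs with Real Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum weight matching on a general graph with V vertices and real weights can be found in time O(V³). For each fixed ε > 0 we give a Las Vegas algorithm with expected time O(V^{17/7+ε}), where 17/7 < 2.43. An addition, subtraction, comparison or halving of real numbers counts as one step, and the bound does not depend on the weights. On dense graphs it is also below the V^{5/2} bound of the scaling algorithms for integer weights. The algorithm finds augmenting paths by sampling, and replaces most edges by complete bipartite graphs with short descriptions.

## 1. Introduction

Weighted matching arises whenever objects must be grouped in pairs of greatest total value, as when pilots are formed into two-person crews. Edmonds [7] solved the problem in polynomial time. Gabow [8] implemented his method in time O(V³), and later in time O(V(E + V log V)) for E edges [9]. We know of no better published bound for real weights.

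For integer weights of magnitude at most N, the bound is O(E√V log(VN)) by scaling [10, 6], and about NV^ω by matrix multiplication [5]. Recent speedups concern integer-weighted bipartite graphs [3], cardinality matching [12, 15], directed shortest paths [11], and quantum computation [14]. We prove the following.

**Theorem 1.** For each fixed ε > 0, a Las Vegas algorithm finds a maximum weight matching on a simple graph with real weights in expected time O(V^{17/7+ε}). The model is a random access machine that adds, subtracts, compares and halves real numbers at unit cost.

This improves on [9] when E ≥ V^{10/7+2ε}. It gives no improvement for sparse graphs.

Section 2 fixes notation. Sections 3 and 4 solve the problem to polynomial accuracy. Section 3 adapts three ideas from the cardinality algorithm of Li, Li and Zhang [12], which builds on [13]: reweighting sampled edges, sampling through expanders, and separating small blossoms from large ones. Section 4 follows the scaling schemes of Gabow and Tarjan [10] and Duan, Pettie and Su [6].

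The remaining sections handle real weights. As in Tardos' method [16], edges with large slack are discarded. The main new step is a sparse substitute for the graph that stays accurate over many orders of magnitude. Section 5 shows how to compute with such substitutes, Section 6 constructs them, and Section 7 bounds their error. Section 8 gives the algorithm and Section 9 its running time.

## 2. Preliminaries

This section recalls Edmonds' algorithm, stated for minimizing costs c. The notation Õ hides powers of log V, and constants may depend on ε. "With high probability" means with failure probability V^{−C}, for any desired constant C.

A graph may have *ground edges*, which have only one end. For a vertex set B, ∂B denotes the edges with exactly one end in B, including ground edges. A vertex not covered by a matching is *free*.

A *dual* assigns numbers π(B) to a laminar family of odd sets that includes all singletons, with π(B) ≥ 0 when |B| > 1. Put

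Π = Σ_B π(B),  Y(v) = Σ_{B∋v} π(B),  s(e) = c(e) − Σ_{B: e∈∂B} π(B).

The number s(e) is the *slack* of e. An edge with slack zero is *tight*. The dual is *feasible* if no slack is negative.

Let N be a matching with free set F, and suppose no set of the family contains two vertices of F. Let χ(B) be 0 if B meets F, and 1 otherwise. Then

(1)  c(N) = Π − Σ_{v∈F} Y(v) + ex(N), where ex(N) = Σ_{e∈N} s(e) + Σ_B π(B)(|N∩∂B| − χ(B)).

Each factor |N∩∂B| − χ(B) is even and non-negative, and is zero for singletons.

A *structure* is a matching together with a feasible dual whose sets are its blossoms, such that all matched edges and blossom edges are tight. Singletons count as blossoms. Unless nesting is at issue, "blossom" means a maximal one.

A *search* grows alternating trees from all free blossoms by grow, blossom and expand steps [7, 8]. A dual adjustment by t adds t to π on outer blossoms and subtracts t on inner ones; we regard t as elapsed time. The search augments when it joins two trees or reaches a ground edge. A search on n vertices and m edges takes time O(m + n log n) [9]. To *advance by ρ* is to search and augment repeatedly, until time ρ has elapsed or no vertex is free.

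In a graph without ground edges, the *label* y(v) is the least cost of a matching that leaves only v free. For any vector y put c_y(uv) = c(uv) + y(u) + y(v). The *bottleneck function* Z(u,v) is the minimum, over paths from u to v, of the largest c_y on the path. It satisfies Z(u,v) ≤ max(Z(u,x), Z(x,v)).

Let Z(B) be the largest value of Z within B. The *gap* of B is the least value of Z between B and its complement, minus Z(B). A *cluster* is a set with positive gap. Singletons and the whole vertex set are clusters with infinite gap. The clusters are laminar.

Part (c) of the next lemma is essentially due to Cygan, Gabow and Sankowski [5].

**Lemma 1.** Suppose a structure with one free vertex is given, in a graph without ground edges.

(a) One search finds all finite labels, and a matching attaining any chosen one.

(b) If y(v) is finite, the edges at v can be replaced arbitrarily, and a structure restored, at the cost of one search.

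(c) If all labels are finite, some structure has s(uv) = c_y(uv) − Z(u,v). Its proper non-singleton sets with π > 0 are the clusters of finite gap. Each Z(u,v) is attained by a path of tight edges, and each y(v) by a matching with ex = 0.

*Proof.* Search until no step is possible. The outer vertices are then those with finite label. If v is outer, switching the alternating path from the root makes v the free vertex. So y(v) = Π − Y(v) by (1), which gives (a).

For (b), make v free and delete the non-singleton sets containing it. No matched edge leaves these sets, so a structure remains. Replace the edges at v and make π({v}) small enough.

In (c) the search ends with a single blossom. Substituting y(v) = Π − Y(v) gives s(uv) = c_y(uv) − 2(Π − Σ_{B∋u,v} π(B)). Slacks are non-negative and each blossom is connected by tight edges, so the subtracted term is Z(u,v). QED.

## 3. Augmenting by Sampling

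This section shows how to make many cheap augmentations without scanning all edges for each one. The graph is simple, with n vertices and m edges.

**Lemma 2.** Let 1000 ≤ j ≤ n and ρ > 0. There is a procedure *run* that takes a structure and uses time Õ((m + nj)√(n/j)). It either fails and changes nothing, or makes ⌈j/1000⌉ augmentations and returns a structure. For each augmentation it lowers costs by O(ρ) in total, and deletes non-singleton sets of total value O(ρ). It makes no other change to the dual. If advancing by ρ would make at least j augmentations, *run* succeeds with probability at least 1/2.

*The procedure.* Put T = 128ρ, b = √(n/j) and a = ⌈j/1000⌉. Let n′ be the least power of two with n′ ≥ n, and let τ = T/n′. Let θ be a sufficiently small constant multiple of 1/b. Every edge has a *length* ℓ(e), initially 1.

A *pass* is a search on a copy of the structure, in which slacks may become negative. An edge is *falling* or *rising* if a dual adjustment would decrease or increase its slack. It is *ready* if it is falling and has slack at most 2τ. A blossom is *large* if it has more than b vertices, and *small* otherwise.

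Each edge has a multiplicity μ(e) ≤ 4, specified below. We have μ(e) ≥ 1 if e is falling. We have μ(e) = 0 unless e is falling, is rising, or leaves a large blossom of the forest.

The pass repeatedly draws either the *clock*, with weight 1, or an edge e, with weight μ(e)/ℓ(e).

1. On the clock, it adjusts the dual by τ. This is a *tick*. After n′ ticks the pass fails.
2. On a ready edge, it halves ℓ(e), restoring it to 1 if it falls below 1. It then does the grow, blossom or augment step as though e were tight.
3. On any other edge, it doubles ℓ(e) with probability θ.

Whenever a non-singleton inner blossom has π < τ, its value is *dropped* to zero and it is expanded. A pass ends at its first augmentation, so it draws at most 2n ready edges. Lengths persist between passes. The run succeeds after a augmentations, and fails if j passes do not suffice.

*Absorbing an augmentation.* Let a pass produce the matching M′ at time t ≤ T. Forest, blossom and matched edges keep their slack under adjustments. A drop raises two of them by less than τ, and there are at most n/2 drops. So in the copy, M′ has total slack at most 2nτ + nτ ≤ 3T.

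In the copy, Π has grown by at most t per free vertex, and Y has grown by t at each free vertex. At most two free vertices become covered. By (1), ex(M′) ≤ 5T with respect to the *original* dual.

Return to that dual and examine its blossoms from the top down. If |M′∩∂B| = χ(B), keep B and rematch its interior along its blossom edges. This does not increase ex(M′). Otherwise delete B and examine its children.

A deleted set has |M′∩∂B| − χ(B) ≥ 2. Hence the deleted sets have total value at most 5T/2, and the matched edges end with total slack at most 15T/2. Lower the costs of these edges to make them tight. The result is a structure.

*Probability of success.* Suppose advancing by ρ would make j augmentations, and let N be the matching after them. They cover between j and 2j free vertices, each at time at most ρ. So (1) gives ex(N) ≤ 2jρ for the initial dual. Write x⁺ = max(x,0) and consider

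Φ = Σ_{e∈N} s(e) + Σ_B π(B)(|N∩∂B| − 1)⁺.

Initially Φ ≤ jT/64. Deleting or dropping B raises Φ by at most π(B), and lowering costs does not raise it.

In a tick, each inner blossom raises Φ by at most τ. Each outer blossom lowers Φ by τ, unless no edge of N leaves it, in which case it contains a vertex free in N. Outer blossoms outnumber inner ones by the number of free vertices. So a tick lowers Φ by at least (j − 2a)τ ≥ jτ/2. At time t of any pass, therefore,

(2)  Φ ≤ jT/20 − jt/2.

Fix a pass. Let R be the time spent ready, summed over the edges of N. The negative part of a slack grows only while the edge is ready, so these parts total at most 2R on N. By (2), a failed pass has R ≥ jT/5. Also, throughout any pass,

(3)  Σ_{e∈N} s(e)⁺ + Σ_B π(B)(|N∩∂B| − 1)⁺ ≤ Q, where Q = jT + 2R.

We bound the time, summed over N, that edges spend with μ > 0 without being ready. There are three cases.

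(i) *Rising.* An edge rises only before either end is outer, and so before it has ever fallen. If it rises for time t_e, the sum of τs(e)⁺ over the ends of all ticks is at least t_e²/2. By (3), Σt_e² ≤ 2TQ. Since nT ≤ b²Q, the Cauchy–Schwarz inequality gives Σt_e ≤ √(2nTQ) ≤ 2bQ.

(ii) *Falling.* An edge that falls without being ready keeps a positive slack. Its time is at most its initial slack, plus 2t_e, plus what it gains from drops. The drops add at most T + Σπ(B)(|N∩∂B| − 1)⁺ to the slacks on N, where π is taken at the start of the pass. The total is O(bQ).

(iii) *Leaving a large blossom of the forest.* There are at most n/b such blossoms at a time. One edge for each accounts for nT/b ≤ bQ. The further edges at inner blossoms are bounded by the second sum of (3) at the start of the pass. Those at outer blossoms are bounded by the same sum at its end.

Thus this time is O(bQ).

Define the *drift* as the sum over N of −μ(e)/2 for ready edges and θμ(e) for the others. In any draw, the expected change of Σ_N ℓ(e), before restoration, equals the drift times the probability of a tick. So Σ_N ℓ(e), minus the restorations, minus the sum of the drifts at all ticks, is a martingale. It is bounded below.

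For θ small enough, the drifts of one pass sum to at most (−R/2 + (jT + R)/100)/τ. This is at most jn′/100 for any pass, and at most −jn′/20 for a failed pass. Restorations add at most nj in all. If X passes fail, optional stopping gives

0 ≤ n + nj + jn′(a/100 − E[X]/20).

Hence E[X] ≤ j/40. The run fails only if X ≥ j/2, which has probability at most 1/20.

*Implementation.* In the same way, the expected growth of any one length is at most 4 per tick. So some length exceeds n⁶ with probability only O(n⁻²), and we abandon the run if one does. Otherwise there are O(nj) halvings and O(m log n + nj) doublings. The expected number of draws is Õ((m + nj)b).

We use the dynamic expander decomposition of [2]. Under adaptive edge insertions and deletions, it maintains an explicit partition of the edges into pieces, in polylogarithmic amortized time per update. Each vertex lies in polylogarithmically many pieces. With high probability each piece has conductance 1/polylog.

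To sample from a cut, propose an edge end on the side of smaller volume within a piece, and reject it unless the edge crosses. Pieces are chosen in proportion to that volume. The conductance bounds the expected number of rejections. For each of the O(log n) lengths we keep two decompositions.

The first has vertices x⁺, x⁻, and edges u⁺v⁻, u⁻v⁺ for each edge uv not inside a small blossom. Its cut has one side consisting of the x⁺ in small outer blossoms and the x⁻ in small inner blossoms. The second is of the graph itself, with one cut for each large blossom of the forest. Ground edges end at an extra vertex. Let μ(e) count the occurrences of e in these cuts. It has the properties stated above.

A pass sees O(n) blossoms, each changing status O(1) times. Only O(nb) pairs ever lie inside a small blossom, and each enters or leaves that condition O(1) times. So the first decomposition and its cut need O(nb) updates per pass.

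In the second, each piece keeps its vertices sorted by blossom name, with partial sums of volumes. Each large blossom keeps its total proposal weight, so it is switched on or off in one step. An expansion or merger renames all parts but the largest. A vertex undergoes its expansions before its mergers, so there are O(n log n) renamings.

A pass therefore costs Õ(nb) apart from draws. We abandon the run when its time exceeds a large constant times the expected bound. This proves Lemma 2. QED.

## 4. Weighted Matching to Polynomial Accuracy

This section places *run* inside a scaling algorithm.

**Theorem 2.** Let a simple graph have n vertices, m edges, and a ground edge at every vertex. Let the costs lie in [−W,W], and let η ≥ W/n^{O(1)}. In expected time Õ((m + n^{10/7})n^{3/7}) we can find costs c′ ≤ c with Σ(c − c′) ≤ η, and a structure for c′ with no free vertex.

*Proof.* Graphs with at most (C log V)⁶ vertices, for a large constant C, are solved by Edmonds' algorithm. Otherwise put j = ⌈n^{3/7}⌉.

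We allow matched and blossom edges to have positive slack, and call the total slack of these edges the *debt*. Some ground costs are lowered temporarily.

A scale starts with a feasible dual whose sets have size at most 12n/j. Its value Π is within Γ of the least cost of a matching with no free vertex. Initially π({v}) = −W and Γ = 2nW. A scale has four steps.

*Step 1.* For each maximal set B, recursively solve the graph induced on B, with ground costs Y(v) and tolerance between Γ/(200n) and Γ/(100n). Unite the results and unmatch their ground edges.

No Y(v) has increased, so the new dual is feasible. The old dual was feasible for each subproblem, so Π falls by at most Γ/100. The debt is at most Γ/100.

Let Π₀ and Y₀ describe this dual. In Steps 2 and 3, no vertex becomes free. The debt plus the total value of deleted sets will stay below Γ/4. Suppose f vertices are free at time t, and apply (1) to the current matching under both duals. This gives

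Σ_{v free}(Y(v) − Y₀(v)) ≤ Π − Π₀ + debt.

The left side is at least ft minus the deleted value, and Π − Π₀ ≤ 1.01Γ. Hence

(4)  ft ≤ 2Γ and Π ≥ Π₀ − Γ/4.

*Step 2.* Choose u between Γ/(2000n) and Γ/(1000n). Call an unmatched edge *eligible* if its slack is below 2u, and a matched edge eligible if its slack is at least 2u. While f > n^{4/7}, do the following.

(a) Delete maximal non-singleton blossoms with π < u until none is left.

(b) With blossoms contracted, switch a maximal disjoint set of alternating paths of eligible edges whose ends are free blossoms or ground edges.

(c) Grow a maximal forest of eligible edges from the free blossoms, forming new blossoms as usual. A blossom whose matched edge is ineligible becomes an inner leaf. Adjust the dual by u.

Part (b) takes linear time by the routine of [10, §8], which finds a maximal set of disjoint augmenting paths. To apply it, end each eligible unmatched ground edge at a new free vertex. Treat blossoms matched by eligible ground edges as free, and omit those matched by ineligible edges.

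Switched edges become ineligible, so (c) meets no augmenting path. Only unmatched ineligible edges lose slack, so the dual stays feasible. A matched edge gains slack in (c) only if its slack was below 2u.

Values of new blossoms are multiples of u. So (a) deletes total value at most nu, and adds at most that to the debt. There are at most 3n matched and blossom edges, so the debt is at most Γ/100 + 13nu. By (4) there are O(n^{3/7}) iterations.

*Step 3.* For this step, lower costs so that all matched and blossom edges are tight. Work in phases, each ending once f has halved. In a phase that starts with f₀ free vertices, let ρ be a small constant multiple of Γ/(f₀ log n).

A *batch* calls *run* until it fails C log V times in a row, and then advances by ρ. Perform batches until f ≤ j. By (4), a phase has O(log n) batches.

The runs of a phase lower costs and delete value by O(f₀ρ). For a small enough constant, the limit Γ/4 is respected.

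There are Õ(n^{4/7}/j) runs, costing Õ((m + n^{10/7})n^{3/7}) in all. By Lemma 2, with high probability every advance makes fewer than j augmentations, and so costs Õ(mj).

*Step 4.* Undo the lowering of Step 3, which turns into debt. Lower the ground cost of each free vertex v to Y(v), and match that edge. Now Π is within Γ/4 of the optimum.

If Γ > η, delete all sets of size above 12n/j. They were formed after Step 1, and at most j/12 of them gained value at any time. The elapsed time is at most 3Γ/j by (4). So Π falls by at most Γ/4, and the next scale starts with Γ/2.

If Γ ≤ η, restore the ground costs, unmatching the Õ(j) edges affected. Define c′ by removing the remaining debt, and finish with ordinary searches.

It remains to bound the recursion. We have Y(v) ≤ W, Π ≤ ΣY(v), and Π ≥ −O(nW) by (4) and Steps 1 and 4. So |Y(v)| = O(nW). The ratio W/η thus grows by a factor O(n²) in a subproblem, while the number of vertices falls to at most 12n^{4/7}. Every call therefore has O(log V) scales.

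The subproblems of a scale are disjoint. For n above the base case, O(log V)·(12n^{4/7})^{3/7} ≤ n^{3/7}/2. The time bound follows by induction. QED.

## 5. Refining Labels

This section uses Theorem 2 to improve an estimate of the labels, whatever the magnitude of its error.

First we transform the input. Take two copies of the given graph with negated weights, and join the two copies of each vertex at cost zero. Add one more vertex v₀, and give all remaining pairs a prohibitive finite cost. Call this complete graph G; it has n = 2V + 1 vertices. A matching attaining y(v₀) gives a maximum weight matching on each copy. Fix a Hamiltonian cycle of G.

**Definition 1.** A *biclique* consists of a set of tails and a set of heads, each member having a price. It joins every tail to every head other than itself, at the sum of their prices. A *compressed graph* on the vertices of G consists of bicliques and explicit edges, including the fixed cycle.

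The cycle makes all labels finite. The bottleneck function of a compressed graph can be found in near-linear time. Within a biclique it suffices to use the edges at the tail, and at the head, of least price plus y.

A biclique can be replaced by a sparse *gadget*. A Beneš network [1] of capacity p is an acyclic digraph of size O(p log p), with p inputs and p outputs. Any set of inputs can be joined to any equally large set of outputs by node-disjoint paths.

Split each node into an entrance and an exit, joined by an edge. Replace each arc by an edge from exit to entrance. These edges cost zero. Join each tail to the entrance of its own input, and each head to the exit of its own output, at its price.

A matching that covers the gadget uses equally many tails and heads, and every such choice of distinct vertices is possible. So the labels of the original vertices are unchanged.

To approximate these labels, add expensive ground edges, so that exactly one is used. Apply Theorem 2, remove the ground edges, and apply Lemma 1(a). The error is at most η.

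**Lemma 3.** Let a compressed graph I have labels y_I and m explicit edges. Let ν be n plus the total size of its bicliques. Given any vector ŷ, a procedure *refine* finds ỹ and κ with

‖ỹ − y_I‖∞ ≤ κ ≤ ‖ŷ − y_I‖∞ / n¹⁵,

in expected time Õ((m + ν^{10/7})ν^{3/7}). If κ = 0, it also finds a matching attaining y_I(v₀).

*Proof.* Let Ẑ be the bottleneck function of I under ŷ, and put ŝ(uv) = c_ŷ(uv) − Ẑ(u,v) ≥ 0. For each cluster B of finite gap, let π̂(B) be half its gap. If N leaves only v free, then c(N) equals a known quantity depending only on v, plus

(5)  Σ_{e∈N} ŝ(e) + Σ_B π̂(B)(|N∩∂B| − (|B∖{v}| mod 2)).

Let D(v) be the minimum of (5).

Put x = ‖ŷ − y_I‖∞, and evaluate (5) on the matching of Lemma 1(c). Its edges have ŝ ≤ 4x. A cluster of Ẑ with gap above 4x is a true cluster of I, and contributes zero. The other clusters have π̂ ≤ 2x. Thus D(v) ≤ 2n²x.

Next split the bicliques so that, in each part, the smallest cluster containing u and v depends only on u or only on v. To do this, list the vertices with every cluster contiguous, and split the list recursively at midpoints. For u and v on opposite sides of a midpoint z, the cluster is the larger of those for (u,z) and (z,v). Split again, recursively, according to which is larger. The total size grows by a factor O(log² n).

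In each part, ŝ(uv) = s₁(u) + s₂(v), with s₁, s₂ ≥ 0 after a shift. Call these numbers, the explicit slacks and the π̂(B) *terms*. Then (5) is a sum of at most n² terms, counted with repetition. If the terms are given any other non-negative values, minimizing (5) is still a label computation in a compressed graph.

Let Δ be the least number, among zero and the terms, such that every v has a matching involving only terms at most Δ. Find it by binary search, giving the terms values 0 and 1 and using tolerance 1/4. Then Δ ≤ max D(v) ≤ n²Δ.

If Δ = 0, we have the exact labels and the matching, and we return κ = 0. Otherwise cap all terms at 2n²Δ, which changes no D(v). Compute the D(v) with a tolerance κ between Δ/(4n¹⁷) and Δ/(2n¹⁷). QED.

## 6. A Data Structure for Edges and Weights

This section defines the compressed graphs that stand in for G. The symbols y, s and Z now refer to the true solution for G given by Lemma 1(c). Section 8 explains how the algorithm learns what it needs about them.

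**Definition 2.** At *scale* σ ≥ 0, an edge is *live* if its slack is at most σ. A cluster is *visible* if its gap is infinite or exceeds σ. The live edges and visible clusters form the *picture* at σ.

As σ decreases, edges die and clusters appear. There are O(n²) pictures, and their sequence does not depend on any random choice. The slacks and finite gaps are the *thresholds*. If B is the smallest visible cluster containing u ≠ v, then

(6)  Z(B) − nσ ≤ Z(u,v) ≤ Z(B).

The next three definitions are made separately for each *class* q = 2, 4, 8, …, with q ≤ n.

**Definition 3.** Let B(x) be the smallest visible cluster of size at least q that contains x. Let A(x) be its visible child containing x. The sets A(x) are the *cells*. The vertices with a common B(x) form a *layer*.

Vertex x is *present* if |B(x)| < 2q. Then B(x) consists of the layer of x and at most one child C(x) of size at least q.

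An arc u→v is *good* if uv is live and v ∈ B(u)∖A(u).

As σ decreases, cells grow, while layers and the set of good arcs shrink. Let ζ(x) be the value of Z(B(x)) at scale 0. At scale σ it lies between Z(B(x)) − nσ and Z(B(x)). So by (6), a good arc satisfies

(7)  |c_y(uv) − ζ(u)| ≤ (n+1)σ.

Thus its cost is nearly a function of its tail plus a function of its head. We estimate these functions along short paths, using least-rank sketches in the manner of Cohen [4] and Thorup and Zwick [17].

Form a bipartite graph with nodes x⁺, x⁻ and an edge u⁺v⁻ for each good arc u→v. Fix a random order of the nodes. Put h = 4⌈1/ε⌉ + 4 and K = ⌈Cn^ε log n⌉.

**Definition 4.** For a node x and t ≤ h, the *sketch* S(x,t) consists of the first K nodes within distance t of x.

Each p ∈ S(x,t) has a *path* and a *value*. If x = p, the path is empty and val(x,t,p) = 0. Otherwise the path goes to the first neighbor x′ within distance t−1 of p, and continues along the path for (x′,t−1,p). Its value is val(x,t,p) = c(xx′) − val(x′,t−1,p).

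For t ≤ h−2, node x is a *port* of the *hub* (p,t) if p ∈ S(x,t) ∩ S(x,t+2). Its *price* there is val(x,t,p).

Every neighbor x′ of such a port has p ∈ S(x′,t+1). The *residual* of the edge xx′ at that port is c(xx′) − val(x,t,p) − val(x′,t+1,p).

With high probability, in every picture, the two ends of each good arc are ports of a common hub. To see this, let x be one end. For some t ≤ h−4, the ball of radius t+4 about x is at most (2n)^ε times as large as the ball of radius t. The first node p of the smaller ball is then among the first K of the larger, with high probability. Both ends are ports of (p,t+1).

A price may prove wrong at a finer scale. We therefore use it only at vertices with many neighbors that can confirm it. Let

r = ⌈n^ε⌉,  k_i = ⌈n^{3/7}⌉r^i for 0 ≤ i ≤ L,

where L is least with k_L > n^{1+2ε}. Put Λ = ⌈C log n⌉. For each *level* k = k_i, sample every vertex independently with probability Λ/(10k). A set is *spread* if, for every cell, at least 2Λ of its members lie outside that cell.

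**Definition 5.** Fix a level. For a present vertex x, its *side list* consists of the sampled v in its layer with x→v good. Its *in-list* consists of the sampled u with u→x good. Let D(x) be the smallest visible cluster containing x and at least 2Λ sampled vertices, or the whole vertex set if there is none. Vertex x can have these *roles*.

(i) It is a *peer* if its side list is spread.

(ii) A peer *points to* C(x), if C(x) exists. A non-peer points to each visible child of B(x) containing at least 2Λ sampled v with x→v good.

(iii) It is *anchored* if its in-list is spread, or has at least 2Λ members outside D(x).

Within a layer, goodness is symmetric, so peers are anchored. A non-peer points to at most one cell.

For each class and hub, join ports u⁺ and v⁻ with u ≠ v by a *substitute edge* in two cases:

- u and v are peers in the same layer;
- u points to a set containing v, and v is anchored.

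The cost of the substitute edge is the sum of the two prices. A pair is *hidden* if it is joined by a substitute edge of some class in which its ends lie in different cells. Its *deficit* is the least cost of such an edge, minus its true cost.

The substitute edges form few bicliques. Name each cell by its first vertex in a random order. For present x, its *chain name* is the first vertex of the largest visible cluster of size below 2q containing x. Its *key* is the integer in the interval (|C(x)|, |B(x)|] divisible by the highest power of two, with |C(x)| = 0 if C(x) does not exist.

Among vertices with one chain name the sets B(x) are nested. Equal keys mean the same layer, and v ∈ C(u) means that v has the smaller key. Splitting the keys recursively at midpoints, we obtain bicliques with Õ(n^ε) memberships per vertex.

**Lemma 4.** With high probability, in every picture, only Õ(nk) live edges are not hidden at level k.

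*Proof.* The vertex sets counted below come from a polynomial-size family independent of the sample. So any of them with fewer than 2Λ sampled members has O(k) members.

Let B be the smallest visible cluster containing a live edge uv. Take the class with q ≤ |B| < 2q. We may assume B = B(u). We discard O(k) edges per vertex and class, and show that the rest are hidden.

Suppose v ∈ C(u). Discard the edge if u has fewer than 2Λ sampled neighbors in C(u) along good arcs. Otherwise u points to C(u), and D(v) ⊆ C(u). If v is not anchored, it has only O(k) good arcs from outside D(v), and we discard those. Otherwise the edge is hidden.

Suppose u and v are in one layer. At each non-peer, discard its edges within the layer to cells it does not point to. If both ends are peers, the edge is hidden. Otherwise, say, v points to A(u), and it suffices that u be anchored. This holds if u is a peer. If it is not, then u points to A(v). Since D(u) ⊆ A(u), it is anchored in that case too. QED.

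**Definition 6.** The *basic record* of x holds, for each class:

- the sketches of x⁺ and x⁻, with their paths;
- whether x is present, and its names and key;
- the integer parts of log₂ of the sizes of its cell and its layer.

The *record* adds, for each level, the roles of x, the name of any cell it points to, and which of its lists are spread.

Vertex x has an *event* at a threshold if its record changes there. It also has one in these cases:

- its side list is not spread, and two cells meeting that list merge, or one enters C(x);
- its in-list is not spread, and a cell meeting that list leaves D(x).

The substitute edges between two vertices depend only on their two records.

**Lemma 5.** With high probability there are Õ(n^{1+ε}) events in all.

*Proof.* Under a random order, the first element of a fixed monotone sequence of sets changes O(log n) times with high probability. Likewise, only O(K log n) elements are ever among the first K.

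Balls shrink, and so do the sets of neighbors within a given distance of p. So each sketch has Õ(K) entries over time, and each entry has O(log n)^h paths. Names and rounded logarithms change O(log n) times. The interval defining a key only shrinks, so the key changes O(log n) times.

A list that is not spread never becomes spread, and meets at most 2Λ cells. So it causes O(Λ) of the additional events. Between these, the counts that define the roles can only decrease. QED.

**Definition 7.** The *risk* of x is the least number z with the following property. At every port of x, the counting conditions that give x its roles still hold, with Λ in place of 2Λ, when only arcs with residual at most z in absolute value are counted. The sets D(x) are kept fixed. Such arcs are *witnesses*. Pointing is tested at x⁺, anchoring at x⁻, and being a peer at both.

Mark the k vertices of greatest risk. Also choose k disjoint hidden pairs greedily, by decreasing deficit, or as many as can be chosen, and mark their ends.

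The graph I_k(σ) consists of the live edges that are not hidden, all edges at marked vertices, the fixed cycle, and the substitute edges between unmarked vertices. If 3k ≥ n, we take I_k(σ) = G.

## 7. Numerical Accuracy

This section shows that I_k(σ) remains accurate until k events have occurred, however far below σ that may be.

Let δ_k(σ) be the least δ ≥ 0 such that fewer than k events occur as the scale decreases from σ to δ.

**Lemma 6.** With high probability the following holds for all σ and all levels k, with δ = δ_k(σ). The labels of I_k(σ) are within n³δ of y, and its bottleneck function under y is within n³δ of Z. This remains true if further edges of G are added.

*Proof.* Write a ≲ b for a ≤ b + O(nδ), and a ≈ b if this holds both ways. We show two things:

(A) every substitute edge uv of I_k(σ) has Z(u,v) ≲ c_y(uv);

(B) every tight edge of G has a parallel edge in I_k(σ) of cost ≲ its own.

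The claim about labels then follows from (1) and Lemma 1(c). The claim about bottlenecks follows from Lemma 1(c) and the inequality for Z. We take n large enough to absorb constants.

Call a vertex *steady* if its basic record does not change from σ to δ. Fewer than k vertices are unsteady. For each pair of pictures, the unsteady set is independent of the sample. So with high probability fewer than Λ sampled vertices are unsteady.

Fix a class. Cells and layers are those at σ unless stated otherwise. Three facts are needed.

(F1) *If x and x′ are steady and in different cells, then ζ(x) ≲ Z(x,x′).* They are still in different cells at δ, since otherwise the smaller cell would have doubled. Apply (6) at scale δ.

(F2) *If x ≠ x′ are steady and in one layer, then ζ(x) ≈ ζ(x′) and Z(x,x′) ≲ ζ(x).* At δ, the layer of each holds more than half of the old layer, so they are still together.

(F3) *If x is present and v ∈ C(x), then Z(x,v) ≲ ζ(x).* The set B(x) at scale δ and the set C(x) both have size at least q, inside a set of size below 2q. So they meet, and the first contains the second.

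Fix a hub (p,t). Give node x⁺ the potential ζ(x) − y(x), and node x⁻ the potential −y(x). Shift the potentials of the two sides in opposite directions so that p has potential zero.

The paths of a steady vertex are good at δ. So by (7), its values for p are ≈ its potentials. Let α denote the price of a port minus its potential. A substitute edge has

(8)  c_y(uv) = ζ(u) + α(u⁺) + α(v⁻).

Consider a vertex with no event. Its counting conditions hold with arcs that are good at δ, even when the cells and clusters of scale σ are used. For spread lists this is because cells only grow and layers only shrink. For the other conditions it is ensured by the additional events of Definition 6.

Fewer than Λ of these arcs lead to unsteady vertices, and the rest have residual ≈ 0. So the vertex has risk O(nδ). Fewer than k vertices have events, so *every unmarked vertex* has risk O(nδ).

Any Λ witnesses include one whose other end is steady. A spread condition supplies two such ends in different cells. Put λ = ζ(u) + α(u⁺). For witnesses u→v₁ at an unmarked u, and u₁→v at an unmarked v, with v₁ and u₁ steady,

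(9)  Z(u,v₁) ≤ c_y(uv₁) ≲ λ,  Z(u₁,v) ≤ c_y(u₁v) ≲ ζ(u₁) + α(v⁻).

We first show that 0 ≲ α(v⁻) for every unmarked anchored v.

If its in-list is spread, take steady u₁ and u₂ in different cells, with ζ(u₁) ≥ ζ(u₂). By (F1) and (9),

ζ(u₁) ≲ Z(u₁,u₂) ≲ ζ(u₁) + α(v⁻).

Otherwise take a witness from a steady u₁ outside D(v), and a steady x in D(v). The visible clusters D(v) and A(u₁) are disjoint, since neither contains the other. So by (F1) and (9),

ζ(u₁) ≲ Z(u₁,x) = Z(u₁,v) ≲ ζ(u₁) + α(v⁻).

Now we prove (A). By (8), we need Z(u,v) ≲ λ + α(v⁻).

Suppose u is not a peer. It points to a cluster containing v but not u, and has a witness to a steady v₁ in that cluster. Then Z(u,v) = Z(u,v₁) ≲ λ.

Suppose u is a peer. It has witnesses to steady v₁ and v₂ in different cells of its layer. So Z(u,v₁) ≲ λ, and ζ(v₁) ≲ Z(v₁,v₂) ≲ λ. If v ∈ C(u), then Z(v₁,v) ≲ λ by (F3), and we are done.

Otherwise v is a peer of the same layer, and has a witness from a steady u₁ in it. By (F2) and (9), Z(u₁,v) ≲ λ + α(v⁻). Also Z(v₁,u₁) ≲ λ, unless v₁ = u₁. The sequence u, v₁, u₁, v gives the bound. This proves (A).

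A hidden pair with both ends steady has deficit ≲ 0, by (8) and (F1). So k disjoint hidden pairs cannot all have larger deficit. By the greedy choice, every hidden pair of unmarked vertices has deficit ≲ 0. All other tight edges are explicit. This proves (B). QED.

## 8. The Algorithm

This section combines the levels. Each level asks the one below for an estimate of the labels, and then sharpens it.

The *state* consists of a scale σ, the records at σ, and the tables described in Section 9. It is *correct* if it agrees with the true picture at σ. Initially σ = ∞, where the picture is known.

```
procedure guess(i);
begin
  I := I_k(σ), for k = k_i;
  if i = 0 then return the exact labels of I;
  repeat r times
    begin
      (ỹ, κ) := refine(I, guess(i−1));
      save ỹ if κ is the smallest so far;
      if κ = 0 then leave the loop;
      σ := κ times a random integer in [n^10, 2n^10];
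      move the state to σ, reading the picture from ỹ
        and the bottleneck function of I under ỹ;
    end;
  undo this call's changes to the state;
  return the saved ỹ;
end;
```

The algorithm calls *guess*(L). A call may move past the range in which its graph I is accurate, and so produce an incorrect state. The next proof shows that it has saved a good answer before this happens.

To limit wasted work, a call returns early if its own moves change more than k_i records in total. It also returns early if it exceeds a size or time bound of Section 9 for maintaining the state. If it has saved nothing, it returns the zero vector.

**Lemma 7.** With high probability, every call *guess*(i) that starts from a correct state at σ returns a vector within n⁴δ of y, where δ = δ_{k_i}(σ). For i ≥ 1, some iteration has κ ≤ n³δ.

*Proof.* For i = 0 this is Lemma 6. Let i ≥ 1. If some iteration has κ ≤ n³δ, the returned vector is within 2n³δ of y, by Lemmas 3 and 6. Later iterations cannot spoil this, since I is fixed and Lemma 3 holds for any estimate.

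Consider an iteration that starts from a correct state at σ₁ and obtains κ > n³δ. Put δ₁ = δ_{k_{i−1}}(σ₁). By induction and Lemmas 3 and 6,

n¹⁵κ ≤ n⁴δ₁ + n³δ ≤ n⁴δ₁ + κ.

So the new scale σ₂ satisfies δ < σ₂ < δ₁.

The vector ỹ is within 2κ of y, and the computed bottleneck function is within 5κ of Z. So the computed slack of each edge, and the computed gap of each set, are within 10κ of the true ones. With probability 1 − O(n⁻⁸), no threshold lies within 10κ of σ₂. The picture is then read exactly, and the new state is correct. The whole algorithm makes at most n moves for small ε, so a union bound covers them all. Larger exponents would reduce the failure probability further.

Since σ₂ < δ₁, the move passes at least k_{i−1} events. Since σ₂ > δ, the call has passed fewer than k_i events in total, and so does not return early. As k_i = rk_{i−1}, there cannot be r such iterations. QED.

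By Lemma 5, δ_{k_L}(∞) = 0. So with high probability the top call reaches κ = 0. Its graph is G, and Lemma 3 then supplies an optimal matching, whatever the random choices were. If the top call does not reach κ = 0, we start again with new random choices.

## 9. Efficiency

This section implements the state and completes the proof of Theorem 1. We may assume that ε is small.

*Records.* Given ỹ and the bottleneck tree, liveness and goodness can be tested in logarithmic time. Cells, layers, names and keys are recomputed in time Õ(n). Roles involve only arcs with a sampled end, so they are recomputed in time Õ(n²/k₀) = Õ(n^{11/7}).

Sketches are treated in order of increasing t. A sketch is unchanged if each of its paths still starts with a good arc and continues with an unchanged entry. Otherwise its vertex has an event, and we recompute the sketch from those of its neighbors in time Õ(nK).

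*Edges.* For each level we keep the hidden pairs in a search tree ordered by deficit, and the other live edges in a list. When a record changes, we reclassify the pairs at that vertex, in time Õ(n^{1+ε}). A move made by *guess*(i) also removes dead edges from the lists of levels below i. By Lemma 4 this takes time Õ(nk_i).

To build I_k(σ), we compute risks from the sampled arcs, in time Õ(n^{2+ε}/k). The greedy choice of pairs takes time Õ(nk).

*Exact labels at level 0.* The state includes a structure with one free vertex for the level 0 graph, with gadgets in place of bicliques and with no vertex marked. When a record changes, we replace the edges at that vertex by Lemma 1(b).

Dead edges are removed without a search, except for matched and blossom edges and the fixed cycle. These O(n) edges may stay, by the last sentence of Lemma 6. The graph has Õ(nk₀) edges, so a search costs Õ(n^{10/7}).

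The call *guess*(0) applies Lemma 1(b) to the O(k₀) marked vertices, reads the labels, and undoes its changes.

A new gadget enters with zero duals and each entrance matched to its exit. Its members are then attached by Lemma 1(b). After a move by *guess*(i), we require each gadget to have at most 2^{−i} times as many members as its capacity. If it has more, we replace it by one whose capacity is about 2^{L+1} times its membership, rounded up to a power of two. New gadgets are sized in the same way.

On entry to *guess*(i) the fraction is at most 2^{−i−1}. So a gadget is replaced only after its membership has doubled within the same call. Since L is constant, each changed record accounts for Õ(n^ε) searches. Undoing is done from a log and costs no more than the work undone. The initial state takes Õ(n) searches and further time Õ(n^{2+ε}).

*Total.* The graph I in *guess*(i) has Õ(nk_i) explicit edges and ν = Õ(n^{1+ε}). Since k_i ≥ n^{3/7}, each call of *refine* takes expected time k_i·n^{10/7+O(ε)}.

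The same bound covers all r iterations and all k_i record changes of one call, apart from its recursive calls. It also covers *guess*(0).

There are at most k_L/k_i calls at level i, and k_L = n^{1+O(ε)}. So each of the constantly many levels takes expected time n^{17/7+O(ε)}. The expected number of restarts is O(1). Replacing ε by a smaller constant proves Theorem 1. QED.

## 10. Conclusion

Exact weighted matching on dense general graphs takes expected time polynomially below V^{5/2}, with no restriction on the weights. Each arithmetic step lengthens a number by at most one bit over a common denominator, so on rational input all numbers have polynomial length. Maximum weight perfect matching has the same bound, by adding a large constant to every weight.

The fraction 3/7 comes from Theorem 2, which the later sections use only through its statement. A faster algorithm for polynomial accuracy is therefore the natural route toward a bound near V², which is not reached here.

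## References

[1] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[2] A. Bernstein, J. van den Brand, M. Probst Gutenberg, D. Nanongkai, T. Saranurak, A. Sidford and H. Sun, "Fully-dynamic graph sparsifiers against an adaptive adversary," ICALP 2022.

[3] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," FOCS 2022.

[4] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. System Sci.* 55, 1997.

[5] M. Cygan, H. N. Gabow and P. Sankowski, "Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter and matchings," *J. ACM* 62, 2015.

[6] R. Duan, S. Pettie and H.-H. Su, "Scaling algorithms for weighted matching in general graphs," *ACM Trans. Algorithms* 14, 2018.

[7] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards* 69B, 1965.

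[8] H. Gabow, "An efficient implementation of Edmonds' algorithm for maximum weight matching on graphs," Report CU-CS-075-75, University of Colorado, 1975.

[9] H. N. Gabow, "Data structures for weighted matching and extensions to b-matching and f-factors," *ACM Trans. Algorithms* 14, 2018.

[10] H. N. Gabow and R. E. Tarjan, "Faster scaling algorithms for general graph-matching problems," *J. ACM* 38, 1991.

[11] I. M. Hair, G. Z. Li, J. Li and J. Zhang, "Bellman-Ford in almost-linear time," arXiv:2607.19346, 2026.

[12] G. Z. Li, J. Li and J. Zhang, "Maximum cardinality matching in n^{2+o(1)} time," arXiv:2610.40591, 2026.

[13] J. Li, "Balancing weights, directed sparsification, and augmenting paths," arXiv:2604.14633, 2026.

[14] K. Mirsohi, S. Irani and M. T. Goodrich, "A quantum scaling algorithm for maximum-weight perfect matching in general graphs," arXiv:2609.39457, 2026.

[15] OpenAI, "Almost-linear-time maximum-cardinality matching in general graphs," preprint, github.com/openai/math, 2026.

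[16] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica* 5, 1985.

[17] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM* 52, 2005.
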